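# Proper Mini-Batch Objectives from Differentiable Graph Tests

Claude

*Autonomous unpublished manuscript*

## Abstract

An implicit generative model can be trained by maximizing the smoothed Friedman–Rafsky or $k$-nearest-neighbour statistic between real and generated points. We ask when this objective is *proper*, meaning that its expectation, at the batch size $n$ actually used, is largest when the model equals the data distribution. We consider the unstandardized statistic, with $k$ fixed, $n\ge k+2$, and batches split equally or by fair coin tosses. For Euclidean edge costs and distributions on a ball of radius $R$ in $\mathbb R^d$, with $d$ large enough, we show that the critical temperature has order $R\sqrt d$, uniformly in $n$. Above this order the data distribution is the unique maximizer. Below it a wrong model can score strictly higher than the truth. On all of $\mathbb R^d$, $d\ge2$, no temperature works. We then show that a change of edge weights removes the obstruction. With weights $\tau+1/(1+\|x-y\|/\lambda)$ and $\tau\ge C\log^2n/n$, both objectives are strictly proper for all distributions, in every dimension and at every temperature $\lambda$.

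## 1 Introduction

Suppose that we can sample from a target distribution $P$ and from a model $Q$, but can evaluate neither density. Djolonga and Krause [1] proposed to fit $Q$ by confusing a graph two-sample test. They pool a batch of real and generated points and draw a spanning tree or a neighbour graph from a Gibbs measure. Their statistic $T$ is the expected number of edges that join the two samples. Stochastic gradient ascent on $T$ optimizes
$$J(P,Q)=\mathbb E\,T .$$
The method rests on the premise that $Q=P$ maximizes $J(P,\cdot)$.

The evidence for this premise is asymptotic: the classical statistics converge to $f$-divergences as the sample grows. In training, however, the batch size and the temperature stay fixed. If $J$ has the wrong maximizer, neither more data nor more iterations will correct it. The question is delicate because the probability of each edge depends on all points of the batch.

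We determine, up to constant factors and in all large dimensions, the temperatures at which the premise holds for the Euclidean costs of [1] (Theorem 1). The threshold does not decrease with the batch size. On the whole space, an unbounded radial cost can work only if its exponential grows at most quadratically (Theorem 2). Our main positive result is that heavy-tailed edge weights, with a floor that vanishes almost as fast as $1/n$, make $P$ the unique maximizer (Theorem 3). This holds without any assumption on densities, moments, supports or dimension, and without an error term.

**Related work.** The Friedman–Rafsky (FR) test [2] and the $k$-nearest-neighbour ($k$-NN) test are consistent [3, 4, 5]. Local power for tests on geometric graphs is studied in [6, 7]. These are limit theorems, and they do not determine the sign of $J(P,P)-J(P,Q)$ at a given batch size. The closest exact result that we know is due to Diakonikolas, Kane and Nikishkin [8], who write the mean of the centred Poissonized runs statistic as a sum of squares. Their argument uses the order of the real line.

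Bellemare et al. [9] showed that the mini-batch Wasserstein loss can have the wrong optimum. The unbiased maximum mean discrepancy (MMD) and energy statistics do not have this defect [10, 11], because they are quadratic forms with a fixed kernel.

Our proofs borrow several ideas. That effective resistances in dense graphs are close to sums of inverse degrees is due to von Luxburg, Radl and Hein [12]. We need such an approximation in an operator norm. Our weights are complete Nevanlinna–Pick kernels [13], and the positivity in Lemma 4(i) is standard for those. Inequalities of the same shape are known for differential operators as Maz'ya's weighted positivity [14]. Lemma 5(i) follows the proof of the little Grothendieck inequality [15]. The scale $R\sqrt d$ also appears in the study of distance energies of signed measures on a ball [16]. Heavy-tailed neighbour weights [17] and the addition of a constant to all weights [18] have been used for other purposes.

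## 2 Smoothed Graph Tests

We first fix notation. Given a symmetric edge cost $\rho$ and a temperature $\lambda$, we call $\psi=e^{\rho/\lambda}$ the *resistance* and $K=1/\psi$ the *weight*. On the complete graph over $x_1,\dots,x_n$, the Gibbs measure of [1] gives a valid edge set $U$ a probability proportional to $\prod_{e\in U}K(e)$. All valid sets have the same size $m$, so we may and do normalize $K(x,x)=1$.

Let $\mu_{ij}$ be the expected number of edges of $U$ between $i$ and $j$. If $\pi(i)$ records the sample to which $x_i$ belongs, the smoothed statistic is
$$T=\sum_{i<j}\mu_{ij}\,\mathbf 1\{\pi(i)\ne\pi(j)\}.$$

**Friedman–Rafsky.** The valid sets are the spanning trees, and $m=n-1$. By Kirchhoff's theorem, $\mu_{ij}$ is $K(x_i,x_j)$ times the effective resistance between $i$ and $j$ [19]. For this test we set $k=1$ in all formulas.

**$k$-nearest-neighbours.** Every vertex chooses exactly $k$ others, and $m=kn$. We have $\mu_{ij}=\mu_{i\to j}+\mu_{j\to i}$. If $w$ is the vector of weights at $i$ and $e_r$ is the $r$-th elementary symmetric polynomial, then
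$$\mu_{i\to j}=\frac{w_je_{k-1}(w_{-j})}{e_k(w)}=\sum_{r=1}^k(-1)^{r-1}w_j^r\,\frac{e_{k-r}(w)}{e_k(w)} .\tag{1}$$

**The mini-batch objective.** Throughout, $n\ge k+2$ and $N=n-2$. In the *equal split*, used in [1], $n$ is even and we draw $n/2$ independent points from each of $P$ and $Q$. In the *random split*, an independent fair coin decides the source of each point. In both cases $J(P,P)$ is a number $J_0$ that does not depend on $P$.

The test is *proper on* $\mathcal X$ if $J(P,Q)\le J_0$ for all Borel probability measures $P,Q$ on $\mathcal X$. It is *strictly proper* if, in addition, equality forces $P=Q$. All theorems below hold for both tests and both splits. The letter $C$ denotes constants that depend only on $k$.

**From graphs to kernels.** For a kernel $F$ and signed measures $f,g$ we write $f^TFg=\iint F\,df\,dg$. Products of kernels are pointwise, and $F\succeq0$ means that $F$ is positive semidefinite. A symmetric $F$ is *conditionally positive* if $f^TFf\ge0$ for all finitely supported $f$ of total mass zero. It has *negative type* if $-F$ is conditionally positive. We put $\mathrm{MMD}_K^2(P,Q)=(P-Q)^TK(P-Q)$.

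Fix a list $Z$ of $N$ background points and add two vertices at $x$ and $y$. Every edge marginal then becomes a kernel in $(x,y)$.

**Lemma 1.** *Let $f=(P-Q)/2$ and $H=(P+Q)/2$. Then*
$$J_0-J(P,Q)=c_n\,\mathbb E_Z\big[f^TF_Zf\big],\qquad c_n\ge n^2/6 .$$
*For the random split, $Z$ consists of $N$ independent points from $H$, and $F_Z=\mu_{xy}$. For the equal split, $Z$ consists of $n/2-2$ points from each of $P$ and $Q$ and two points $z,w$ from $H$, all independent, and*
$$F_Z=\mu_{xy}-\mu_{xz}-\mu_{yz}+\mu_{zw}.$$

All proofs are in the appendix.

## 3 Proper Graph Tests

**The critical temperature.** We begin with the tests as they are used in [1]. Let $B_R$ be the closed ball of radius $R$ about the origin of $\mathbb R^d$.

**Theorem 1.** *Let $\psi(x,y)=e^{\|x-y\|/\lambda}$. There is a constant $C$ such that, for every batch size $n$:*

1. *if $\lambda\ge CR\sqrt d$, the test is strictly proper on $B_R$;*
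2. *if $d\ge C$ and $\lambda\le R\sqrt d/C$, the test is not proper on $B_R$.*

One might expect the threshold to be the diameter of the data. It is larger by a factor $\sqrt d$, so the objective can have the wrong maximizer even when all edge weights agree to within a factor $1+O(d^{-1/2})$. The reason is that $P-Q$ is a signed measure. A signed measure on $B_R$ can imitate a Gaussian whose samples have norm of order $R\sqrt d$, and at that distance the exponential decay of the weights is felt.

**Which costs can work?** On the whole space there is a simple obstruction.

**Theorem 2.** *Let $d\ge2$ and $\psi(x,y)=\varphi(\|x-y\|)$, where $\varphi$ is positive, continuous and unbounded. If the test is proper on $\mathbb R^d$ for some batch size, then $\varphi(\|x-y\|)$ has negative type on $\mathbb R^{d-1}$. In particular, $\varphi(r)=O(1+r^2)$.*

Hence neither the Euclidean cost nor its square is proper on $\mathbb R^d$, $d\ge 2$, at any temperature or batch size.

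**Linear resistances.** Theorem 2 suggests replacing $e^{r/\lambda}$ by $1+r/\lambda$. This leaves the inference algorithms of [1] unchanged.

**Theorem 3.** *There is a constant $C$ such that, for every $d$ and $n$, the test is strictly proper in each of the following cases:*

1. *on $B_R$, with $K(x,y)=\dfrac1{1+\|x-y\|/\lambda}$ and $\lambda\ge CR\sqrt d\;\dfrac{\log^2n}{n}$;*
2. *on $\mathbb R^d$, with $K(x,y)\propto\tau+\dfrac1{1+\|x-y\|/\lambda}$, any $\lambda>0$, and $\tau\ge C\,\dfrac{\log^2n}{n}$.*

*In both cases, and in Theorem 1(1),*
$$J_0-J(P,Q)\ \ge\ \frac nC\,\mathrm{MMD}_K^2(P,Q).\tag{2}$$

In the first case, larger batches permit lower temperatures, in contrast with Theorem 1. In the second case, the smallest permitted floor adds only $O(\log^2n)$ to each weighted degree, and the temperature is free. By (2), a model that comes within $n\eta$ of the optimal value has squared MMD at most $C\eta$ from the data. There is no additional term for the batch size.

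## 4 Admissible Resistances

In this section we state the general result behind Theorems 1(1) and 3. Let $\kappa\in(0,1)$. A continuous symmetric resistance on a separable metric space $\mathcal X$, with $\psi(x,x)=1$, is *$\kappa$-admissible* if

- **(A1)** $1\le\psi\le1/\kappa$ and $1/\kappa-\psi\succeq0$;
- **(A2)** $\psi^2$ has negative type;
- **(A3)** $K^2\preceq3K$.

Write $K_v=K(\cdot,v)$, $PK_v=\int K_v\,dP$ and $\ell=2+\log(1/\kappa)$.

**Theorem 4.** *There is a constant $C$ such that, if $\psi$ is $\kappa$-admissible and $n\kappa\ge C\ell^2$, then for all $P,Q$ on $\mathcal X$,*
$$J_0-J(P,Q)\ \ge\ \frac n{48}\,\max\left\{\mathrm{MMD}_K^2(P,Q),\ \ \sup_{v\in\mathcal X}\frac{(PK_v-QK_v)^2}{4\ell^4\,(PK_v+QK_v)}\right\}.$$

To see why this should hold, let $D=\sum_{z\in Z}K_z$ be the degree function, and put $h=1/D$ and $\theta_z=hK_z$. For both tests, $\mu_{xy}$ is close to $k$ times
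$$K(x,y)\big(h(x)+h(y)\big)=\sum_{z\in Z}\theta_z(x)\theta_z(y)\big(1+K(x,y)\Gamma_z(x,y)\big),\tag{3}$$
where $\Gamma_z(x,y)=\psi(x,z)+\psi(y,z)-\psi(x,y)$. When $\psi$ has negative type, $\Gamma_z\succeq0$, and so (3) is positive semidefinite.

The difficulty is that this kernel has arbitrarily small eigenvalues. No pointwise bound on the error can therefore decide the sign of $f^T\mu_{xy}f$. We instead bound the error relative to the quadratic form (3) itself, uniformly over all backgrounds $Z$.

Small batches are covered by the following complement.

**Lemma 2.** *There is $\delta>0$, depending only on $k$, with the following property. Let $K\propto1+W$, where $W$ is continuous, nonnegative and constant on the diagonal, with $W\succeq0$ and $W^2\preceq\delta W$. Then (2) holds for every $n$.*

**Missing modes.** The second term in Theorem 4 distinguishes these objectives from an MMD. Take the weights of Theorem 3(2) with $\tau\le1$. Suppose that $P$ has mass $p\ge\tau$ within distance $\lambda$ of a point $v$, and that the model misses this mode, in the sense that $\int(1+\|x-v\|/\lambda)^{-1}dQ\le p/4$. Then $(J_0-J)/n\ge p/(C\log^4n)$. By comparison, moving mass $p$ produces a squared MMD of at most $4p^2$ for any kernel bounded by one. Up to logarithms, the graph objective thus charges linearly for a missing mode, down to the smallest mass that a batch typically sees.

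**The $t$-statistic.** The experiments in [1] divide $T-J_0$ by a permutation standard deviation computed from the same batch. Our results do not cover that ratio. If the divisor is bounded away from zero and computed from an independent batch, the expectation factorizes, and $P$ remains the unique maximizer whenever the test is strictly proper.

## 5 Conclusion

We have shown that smoothed graph tests can have exactly the right optimum at a finite batch size. With Euclidean costs in high dimension, this requires a temperature of order $R\sqrt d$. With linear resistances and a small floor, it holds for all distributions. These statements concern global maximizers and not the dynamics of training, and we have not optimized the constants.

We do not know whether the floor can be removed. For the FR test with the random split and $n=3$ it can: there $\mu_{xy}=\big(2-\Gamma_z/(\psi(x,z)+\psi(y,z))\big)^{-1}$, which is positive semidefinite for every positive $\psi$ of negative type.

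## A Proofs

We write $(u\otimes v)(x,y)=u(x)v(y)$ and use the following standard facts [20, 21].

- Products of positive semidefinite kernels are positive semidefinite. So is the reciprocal of a positive kernel of negative type.
- If $F\succeq0$, then $F(\cdot,z)\otimes F(\cdot,z)\preceq F(z,z)F$.
- If $\phi$ has negative type, then $\phi(x,z)+\phi(y,z)-\phi(x,y)\succeq\phi(z,z)$.
- Let $g$ be positive on $(0,\infty)$ and holomorphic off $(-\infty,0]$, and let it map the upper half-plane into itself. Then $g$ is a Bernstein function. For $\phi\ge0$ of negative type, $g(\phi)$ has negative type, and $1-g(\phi)\succeq0$ if $g\le1$.

Comparing arguments shows that the last fact applies, for $0\le\kappa<1$, to
$$\frac v{1+\sqrt v},\qquad\Big(\frac{\sqrt v}{1+\sqrt v}\Big)^2,\qquad\Big(\frac{1+\sqrt v}{1+\kappa\sqrt v}\Big)^2.\tag{4}$$

### A.1 Reduction to kernels

**Proof of Lemma 1.** For the random split, code the labels by signs $\sigma_i$. Then $T=\frac m2-\frac12\sum_{i<j}\mu_{ij}\sigma_i\sigma_j$, which gives the claim with $c_n=n(n-1)/4$.

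For the equal split, put $s=n/2$. Let $\Phi(\alpha_1,\alpha_2;\alpha_3,\alpha_4)$ be the mean of $\mu_{12}$ when $x_i\sim\alpha_i$ for $i\le4$ and $s-2$ further points come from each of $P$ and $Q$. It is multilinear and symmetric within each pair of arguments. We have $J=s^2\Phi(P,Q;P,Q)$, $J_0=ms/(2s-1)$, and
$$m=J+\tbinom s2\big[\Phi(P,P;Q,Q)+\Phi(Q,Q;P,P)\big].$$
Therefore
$$J_0-J=\frac{s^2(s-1)}{2(2s-1)}\big[\Phi(P,P;Q,Q)+\Phi(Q,Q;P,P)-2\Phi(P,Q;P,Q)\big].$$
Substituting $P=H+f$ and $Q=H-f$ in the four arguments turns the bracket into
$$4\big[\Phi(f,f;H,H)-2\Phi(f,H;f,H)+\Phi(H,H;f,f)\big].$$
This is the claim, with $c_n=n^2(n-2)/(4(n-1))$. ∎

**Lemma 3.** *Let $Z$ consist of $N$ copies of $z\in\mathcal X$. If the test is proper on $\mathcal X$, then $f^TF_Zf\ge0$ for every finite signed measure $f$ on $\mathcal X$ of mass zero. With $a=\psi(x,z)$, $b=\psi(y,z)$ and $t_N=(N+1-k)/k$,*
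$$\mu_{xy}=\frac{a+b}{a+b+N\psi}\quad\text{(FR)},\qquad\mu_{xy}=\frac a{a+t_N\psi}+\frac b{b+t_N\psi}\quad(k\text{-NN}).$$
*For the equal split, $F_Z=(1+1/N)\mu_{xy}-g_N(1/a,1/b)+\mathrm{const}$. For the two tests, $g_N(\alpha,\beta)$ is respectively*
$$\frac{N+1}N\cdot\frac{\alpha+\beta}{N+\alpha+\beta},\qquad\frac{N+1}{N-1}\cdot\frac{(\alpha+\beta)b_1+2\alpha\beta b_2}{b_0+(\alpha+\beta)b_1+\alpha\beta b_2},\quad b_j=\binom{N-1}{k-j}.$$

*Proof.* Apply Lemma 1 to $(1-\eta)\delta_z+\eta P_1$ and $(1-\eta)\delta_z+\eta Q_1$, divide by $\eta^2$, and let $\eta\to0$. This proves the first claim, since the kernels are bounded.

For FR, symmetry shows that the resistance from $x$ to $y$ through $Z$ is $(a+b)/N$, and that $\mu_{zw}=2/(N+1/a+1/b)$. The formula for $F_Z$ then follows from
$$\mu_{xy}+N(\mu_{xz}+\mu_{yz})+\tbinom N2\mu_{zw}=N+1.$$
For $k$-NN, use (1) together with $\mu_{x\to y}+N\mu_{x\to z}=k$ and $\mu_{z\to x}+\mu_{z\to y}+(N-1)\mu_{z\to w}=k$. ∎

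**Proof of Theorem 2.** Fix finitely many $u_i\in\mathbb R^{d-1}$ and reals $f_i$ with sum zero. Take $z=0$ and $x_i=(u_i,\sqrt{r^2-\|u_i\|^2})$, where $r\to\infty$ along a sequence with $\varphi(r)\to\infty$. Then $a=b=\varphi(r)$ for all pairs, and $\|x_i-x_j\|\to\|u_i-u_j\|$. By Lemma 3, for some $\gamma>0$ independent of $r$,
$$0\le\varphi(r)\sum_{i,j}f_if_jF_Z(x_i,x_j)\longrightarrow-\gamma\sum_{i,j}f_if_j\,\varphi(\|u_i-u_j\|).$$
So the kernel has negative type. Consequently $\sqrt{\varphi-\varphi(0)}$ is subadditive, which gives the growth bound. ∎

### A.2 Proof of Theorem 4

For fixed $v$, all quantities in the theorem are weakly continuous in $(P,Q)$. We may therefore assume that $\mathcal X$ is finite. By (A1) we can write
$$\kappa\psi(x,y)=1-\langle\xi_x,\xi_y\rangle,\qquad\|\xi_x\|^2=1-\kappa .$$
Thus $K=\kappa\sum_{j\ge0}\langle\xi_x,\xi_y\rangle^j$. We identify points with equal $\xi_x$, so that $K$ is positive definite. The kernel $\tilde K=K-\kappa$ is nonnegative and positive semidefinite.

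Fix a background $Z$, with $D,h,\theta_z,\Gamma_z$ as in Section 4. Put $\psi_z=\psi(\cdot,z)$ and $\varepsilon=1/(n\kappa)$. We assume that $\varepsilon$ is small.

**Three norms.** For $M\succeq0$ let $|f|_M^2=f^TMf$. Let $\|F\|_M$ be the least $t$ such that $|f^TFg|\le t|f|_M|g|_M$ for all $f,g$. Equivalently, $\begin{pmatrix}tM&F\\F^T&tM\end{pmatrix}\succeq0$. Hence
$$\|FF'\|_{MM'}\le\|F\|_M\|F'\|_{M'},\qquad\Big\|\sum_iF_i\Big\|_{\sum_iM_i}\le\max_i\|F_i\|_{M_i}.\tag{5}$$
The *multiplier norm* is
$$\|F\|_*=\sup\{\|FE\|_{K\Gamma}:\ \Gamma\succeq0,\ \|E\|_{K\Gamma}\le1\}.$$
It is submultiplicative. In this subsection, $O(t)$ denotes a kernel of multiplier norm at most $Ct$. Functions of $x$ alone or of $y$ alone are regarded as kernels.

Finally, let $\mathcal H$ be the Hilbert space with reproducing kernel $1+K$, and let $\|F\|_2$ be the norm in $\mathcal H\otimes\mathcal H$. By (A3), $(1+K)K\preceq4K$ and $(1+K)^2\preceq5(1+K)$. It follows that
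$$\|F\|_*\le4\|F\|_{1+K}\le4\|F\|_2,\qquad\|FF'\|_2\le5\|F\|_2\|F'\|_2 .$$
In particular, $K$ and $\tilde K$ are $O(1)$. The functions $1$, $K_z$ and $\tilde K_z$ have $\|\cdot\|_2\le1$.

Call a positive function $u$ *accretive* if $K(x,y)(u(x)+u(y))\succeq0$. Sums and reciprocals of accretive functions are accretive. If $u$ is accretive, then $v=(1-u)/(1+u)$ satisfies $K(1-v\otimes v)\succeq0$, and so $\|v\|_*\le1$. Hence $1/(1+u)$ and $u/(1+u)$ also have multiplier norm at most one.

**Lemma 4.**
*(i) We have $\Gamma_z\succeq1$, $\|1-\kappa\psi_z\|_*\le1$ and $h=O(\varepsilon)$, and $\psi_z$ is accretive.*
*(ii) For every choice of signs, $\|\sum_z\pm\theta_z\|_*\le1$.*

*Proof.* (i) Since $\psi$ has negative type, $\Gamma_z\succeq1$. Moreover
$$\kappa(\Gamma_z-\kappa\,\psi_z\otimes\psi_z)=\langle\xi_x,\xi_y\rangle-\langle\xi_x,\xi_z\rangle\langle\xi_y,\xi_z\rangle\succeq0 .$$
With $a=\psi_z(x)$ and $b=\psi_z(y)$ we have $K(a+b)=1+K\Gamma_z$. So $\psi_z$ is accretive, and $K(a+b-\kappa ab)\succeq0$. Multiplying the latter by $\kappa$ gives $\|1-\kappa\psi_z\|_*\le1$. Dividing it by $ab$ shows that $K_z-\kappa/2$ is accretive. Then $D-N\kappa/2$ is accretive, and $\|h\|_*\le2/(N\kappa)$.

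(ii) We claim that, for all $z,w$,
$$B=\psi_z\otimes\psi_w+\psi_w\otimes\psi_z-\psi(z,w)\psi\succeq0 .$$
Write $\xi_z=\alpha e+\beta e'$ and $\xi_w=\alpha e-\beta e'$ with $e,e'$ orthonormal, and put $\gamma=1-\alpha^2+\beta^2$. Since $\alpha^2+\beta^2<1$, we have $2\beta^2\le\gamma\le2(1-\alpha^2)$. Given $f$, let $t=\sum_xf_x$, and let $p,q$ be the components of $\sum_xf_x\xi_x$ along $e,e'$. Then
$$\kappa^2f^TBf\ge2(t-\alpha p)^2-\gamma(t^2-p^2)+(\gamma-2\beta^2)q^2 .$$
This is nonnegative if $t^2\le p^2$. Otherwise it is nonnegative because $(t-\alpha p)^2=(1-\alpha^2)(t^2-p^2)+(\alpha t-p)^2$. The claim follows.

Thus $K(\psi_z\otimes\psi_w+\psi_w\otimes\psi_z)=\psi(z,w)+KB\succeq0$, so $K_w/K_z$ is accretive. Split $D=D_++D_-$ according to the signs, assuming that both signs occur. Then $D_+/K_z$ is accretive, hence so is $K_z/D_+$, and hence so is $u=D_-/D_+$. Finally, $\sum_z\pm\theta_z=(1-u)/(1+u)$. ∎

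The next lemma lets us sum over $Z$ without losing a factor $n$.

**Lemma 5.**
*(i) If $\|B_z\|_2\le t$ for all $z$, then $\sum_z\theta_z(x)B_z=O(t)$ and $h(x)\sum_z\tilde K_z(x)B_z=O(t)$. The same holds with $y$ in place of $x$.*
*(ii) If the matrix with entries $\|B_{zu}\|_2/\sqrt{h(z)h(u)}$ has row and column sums at most $t$, then $\|\sum_{z,u}K_z(x)B_{zu}K_u(y)\|_K\le4t$. The same holds with $\tilde K_u$ in place of $K_u$.*

*Proof.* (i) Let $(\phi_i)$ be an orthonormal basis of $\mathcal H$, so that $\sum_i\phi_i\otimes\phi_i=1+K$. Take $M=K\Gamma$ and $\|E\|_M\le1$, and put $s_z^{ij}=(\theta_z\phi_if)^TE(\phi_jg)$. Expanding $B_z$ in the basis $\phi_i\otimes\phi_j$ gives
$$\Big|f^T\Big(E\sum_z\theta_z(x)B_z\Big)g\Big|\le t\sum_z\Big(\sum_{i,j}(s_z^{ij})^2\Big)^{1/2}.$$
Let $\hat f=\sum_i\sigma_i\phi_if$ and $\hat g=\sum_j\sigma_j'\phi_jg$, with independent uniform signs. The variable $X_z=(\theta_z\hat f)^TE\hat g=\sum_{i,j}\sigma_i\sigma'_js_z^{ij}$ satisfies $\mathbb EX_z^4\le9(\mathbb EX_z^2)^2$. By Hölder's inequality, $(\mathbb EX_z^2)^{1/2}\le3\,\mathbb E|X_z|$.

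For each outcome, Lemma 4(ii) with the signs of the $X_z$ gives $\sum_z|X_z|\le|\hat f|_M|\hat g|_M$. Also $\mathbb E|\hat f|_M^2=|f|^2_{(1+K)M}\le4|f|_M^2$, and likewise for $g$. So the first sum has multiplier norm at most $12t$. The second sum differs from it by $\kappa h(x)\sum_zB_z=O(\kappa\varepsilon nt)=O(t)$.

(ii) Write $K(x,y)=\langle\zeta_x,\zeta_y\rangle$. The operator $\sum_zh(z)\zeta_z\zeta_z^T$ has the same nonzero eigenvalues as the stochastic matrix $(h(z)K(z,w))_{z,w\in Z}$. Hence $\sum_zh(z)K_z\otimes K_z\preceq K$, and
$$\sum_zh(z)\,|K_zf|_{1+K}^2\le4|f|_K^2 .$$
The same holds for $\tilde K_z$, since its matrix is substochastic and $\tilde K\preceq K$. Now bound each term by $\|B_{zu}\|_2\,|K_zf|_{1+K}\,|K_ug|_{1+K}$ and apply the Cauchy–Schwarz inequality. ∎

**The main term.** From now on let
$$M=K\sum_{z\in Z}(\theta_z\otimes\theta_z)\,\Gamma_z .$$

**Lemma 6.** *We have*
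$$K\,(h(x)+h(y))\succeq M\succeq K/N,\qquad\|1\|_M\le N\ell^2,\qquad\|Kh(x)\|_M=\|Kh(y)\|_M\le2\ell^2 .$$

*Proof.* Since $\sum_z\theta_z=1$, we have $\sum_z\theta_z\otimes\theta_z\succeq1/N$. The first claim follows from this, (3) and $\Gamma_z\succeq1$.

Fix $z$, and write $\Gamma=\Gamma_z$, $a=\psi_z(x)$ and $b=\psi_z(y)$. We will show that
$$1\preceq\ell^2K\Gamma,\qquad\|Kb\|_{K\Gamma}\le2\ell^2.\tag{6}$$
Multiplying by $\theta_z\otimes\theta_z$ and summing with (5) then gives the remaining claims, because $\theta_z(y)b=h(y)$.

For $u>0$ let $p_u=1/(1+u\psi_z)$ and $q_u=1-p_u$. As $\psi_z$ is accretive, $p_u$, $q_u$ and $1-2p_u$ have multiplier norm at most one. The kernel $L_u=1/(1+u\psi)$ is positive semidefinite, and $K/u-L_u=KL_u/u\succeq0$. Hence
$$p_u\otimes p_u\preceq L_u\preceq K/u.\tag{7}$$
By (A2) and (4), the nonnegative kernel $u\psi-1+L_u=u^2\psi^2/(1+u\psi)$ has negative type. Hence
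$$u\Gamma\succeq1-p_u(x)-p_u(y)+L_u\succeq q_u\otimes q_u.\tag{8}$$

We decompose the constant function over scales:
$$1=p_1+\int_\kappa^1p_uq_u\,\frac{du}u+q_\kappa .\tag{9}$$
Each $w\in\{p_1,\ p_uq_u,\ q_\kappa\}$ satisfies $w\otimes w\preceq K\Gamma$, by (7), (8), $\Gamma\succeq1$ and $K\succeq\kappa$. The total weight in (9) is $\ell$, which proves the first half of (6).

For the second half, multiply $Kb$ by (9) evaluated at $y$. The first piece is $Kq_1(y)$, which has $\|\cdot\|_{K\Gamma}\le1$ by (5) and (8). For the other pieces we use the identity
$$Kb\,w(y)=(1+K\Gamma)\,p_u(x)\,w(y)+\frac Ku\,q_u(x)\,(ub-1)\,w(y),$$
with $w=p_uq_u$, or with $u=\kappa$ and $w=q_\kappa$. The first summand has norm at most $\ell+1$, by the bounds just proved. In the second summand, $(u\psi_z-1)w$ equals $q_u(1-2p_u)$ or $q_\kappa(\kappa\psi_z-1)$. So it has norm at most one, by (8) and Lemma 4(i). Altogether,
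$$\|Kb\|_{K\Gamma}\le1+(\ell-1)(\ell+2)\le2\ell^2.\qquad∎$$

**The edge marginals.**

**Lemma 7.** *For every subset $A$ of the vertices in $Z$ and every set $\mathcal E$ of pairs of such vertices:*

- *(a) $\mu_{xy}=Kh(x)\,(k+O(\varepsilon))+Kh(y)\,(k+O(\varepsilon))$;*
- *(b) $\sum_{z\in A}\mu_{xz}=u(x)+O(\varepsilon)+B$, for a function $u$ and a kernel $B$ with $\|B\|_K\le C\varepsilon$;*
- *(c) $\sum_{zw\in\mathcal E}\mu_{zw}=\mathrm{const}+O(n\varepsilon)$.*

*Proof for FR.* The Laplacian of the weights $K$ is $L+\kappa(nI-\mathbf 1\mathbf 1^T)$, where $L$ is the Laplacian of $\tilde K$. Therefore
$$\mu_{ij}=K(x_i,x_j)\,(G_{ii}+G_{jj}-2G_{ij}),\qquad G=(L+n\kappa I)^{-1}.$$
We invert this matrix by blocks.

*The background block.* Let $G_0=(L_Z+n\kappa I)^{-1}$, where $L_Z$ is the Laplacian of $\tilde K$ on $Z$ alone. This matrix is symmetric and nonnegative, with row sums $\varepsilon$. Its defining equation reads
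$$(D(z)+3\kappa-1)\,G_0(z,u)=\delta_{zu}+\sum_{w\ne z}\tilde K(z,w)G_0(w,u)\le2 ,$$
so $G_0(z,u)\le4h(z)$. Note also that $h(z)\le3\varepsilon$.

Let $\Delta_x=\mathrm{diag}(\tilde K_z(x))$, and put
$$G_1=(G_0^{-1}+\Delta_x)^{-1},\qquad G_2=(G_0^{-1}+\Delta_x+\Delta_y)^{-1}.$$
For $r=1,2$, the Neumann series gives $\|G_r(z,u)\|_2\le\sum_{j\ge0}10^jG_0^{j+1}(z,u)$. Hence
$$\sum_u\|G_r(z,u)\|_2\le C\varepsilon,\qquad\|G_r(z,u)\|_2\le C\min\{h(z),h(u)\}.\tag{10}$$
For $i\in\{x,y\}$ put $V^i_z=\sum_uG_2(z,u)\tilde K_u(i)$. By (10) and Lemma 5(i),
$$\|V^i_z\|_2\le C\varepsilon,\qquad h(i)V^i_z=O(h(z)).$$

*The two free vertices.* The Schur complement on $\{x,y\}$ has entries
$$S_{xx}=D(x)+2\kappa+\tilde K-\sum_z\tilde K_z(x)V_z^x,\qquad S_{xy}=-\tilde K-\sum_z\tilde K_z(x)V_z^y,$$
and symmetrically in the row of $y$. By Lemma 5(i), $h(i)S_{ij}=\delta_{ij}+O(\varepsilon)$. Inverting by a Neumann series and using the symmetry of $G$, we get
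$$G_{ij}=h(j)(\delta_{ij}+O(\varepsilon))=h(i)(\delta_{ij}+O(\varepsilon)),\qquad i,j\in\{x,y\}.\tag{11}$$
This proves (a).

*The remaining entries.* These are
$$G_{zi}=\sum_jV_z^jG_{ji},\qquad G_{zw}=G_2(z,w)+\sum_{i,j}V_z^iG_{ij}V_w^j .$$
Since $G_2-G_0=-G_0(\Delta_x+\Delta_y)G_2$, the bounds above give $G_{zw}=G_0(z,w)+O(\varepsilon h(z))$. This proves (c), because $\sum_wK(z,w)h(z)=1$.

For (b), we split $\sum_{z\in A}K_z(x)(G_{xx}-2G_{zx}+G_{zz})$ into four parts.

1. By (11) and Lemma 5(i), $\sum_AK_z(x)G_{xx}=\sum_A\theta_z(x)+O(\varepsilon)$.
2. Similarly, $\sum_AK_z(x)G_{zx}=\sum_j\big(\sum_A\theta_z(x)V_z^j\big)O(1)=O(\varepsilon)$.
3. For each $i,j$ we have $\sum_AK_z(x)V_z^iG_{ij}V_z^j=O(1)\,h(i)\sum_u\tilde K_u(i)B_u$, where $B_u=\sum_{z\in A}G_2(u,z)K_z(x)V_z^j$. As $\|B_u\|_2\le C\varepsilon^2$, this part is $O(\varepsilon^2)$.
4. Since $G_2=G_1-G_1\Delta_yG_2$, the sum $\sum_AK_z(x)G_2(z,z)$ is a function of $x$ minus
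$$\sum_{z\in A}\sum_uK_z(x)\,G_1(z,u)\,G_2(u,z)\,\tilde K_u(y).$$
By (10) and Lemma 5(ii), this last kernel has $\|\cdot\|_K\le C\varepsilon$.

*Proof for $k$-NN.* In (1) we may rescale the weights at each vertex.

At $x$, rescale by $h(x)$. The weights become the $\theta_z(x)$ and $Kh(x)=O(\varepsilon)$, and their sum is $1+O(\varepsilon)$. For $2\le r\le k$, Lemma 5(i) gives
$$\sum_{z\in A}\theta_z^r=h^{r-1}\sum_{z\in A}\theta_zK_z^{r-1}=O(\varepsilon).$$
By Newton's identities, $e_r=1/r!+O(\varepsilon)$ for $r\le k$. Thus
$$\mu_{x\to y}=Kh(x)(k+O(\varepsilon)),\qquad\sum_{z\in A}\mu_{x\to z}=k\sum_{z\in A}\theta_z(x)+O(\varepsilon).$$
The first identity, with its counterpart at $y$, proves (a).

At $z\in Z$, rescale by $h(z)$. The weights inside $Z$ are constants of size at most $h(z)$, with sum $1-h(z)$. Their elementary symmetric polynomials $e_r^0$ are therefore within $C\varepsilon$ of $1/r!$. With $\alpha=h(z)K_z(x)$ and $\beta=h(z)K_z(y)$, we have
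$$e_r=e_r^0+(\alpha+\beta)e^0_{r-1}+\alpha\beta\,e^0_{r-2}.$$
Expanding $1/e_k$ in a Neumann series for $\|\cdot\|_2$ gives
$$\mu_{z\to w}=\mathrm{const}+O\big(\varepsilon h(z)K(z,w)\big),\qquad\mu_{z\to x}=u_z(x)+\alpha\beta B_z,\quad\|B_z\|_2\le C .$$
The first identity proves (c). The second completes (b), by Lemma 5(ii) applied to a diagonal matrix. ∎

**End of the proof.** The measure $f=(P-Q)/2$ has mass zero, so constants and functions of one variable do not contribute to $f^TFf$. Lemmas 6 and 7 give
$$f^T\mu_{xy}f\ge(k-C\varepsilon\ell^2)\,|f|_M^2,$$
$$\Big|\sum_{z\in A}f^T\mu_{xz}f\Big|\le Cn\varepsilon\ell^2\,|f|_M^2,\qquad\Big|\sum_{zw\in\mathcal E}f^T\mu_{zw}f\Big|\le Cn^2\varepsilon\ell^2\,|f|_M^2 .$$

For the equal split, condition on which of $P$ and $Q$ generates each of the points $z,w$ in Lemma 1. Background points from the same source are then exchangeable, and each source has at least $n/2-2$ of them. Inside the expectation we may thus replace $\mu_{xz}$ and $\mu_{yz}$ by averages over at least $n/2-2$ vertices. Likewise we may replace $\mu_{zw}$ by an average over at least $\binom{n/2-2}2$ pairs.

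When $\varepsilon\ell^2$ is small enough, we obtain for both splits
$$J_0-J(P,Q)\ge\frac{n^2}{12}\,\mathbb E_Z|f|_M^2 .$$
The bound $M\succeq K/N$ gives the MMD term of the theorem. For the other term, Lemma 6 gives $|\delta_v|_M^2\le2h(v)$ and
$$h(v)\,|f^TK_v|=|f^T(Kh(y))\,\delta_v|\le2\ell^2\,|f|_M\sqrt{2h(v)} .$$
Hence $|f|_M^2\ge h(v)(f^TK_v)^2/(8\ell^4)$. By Jensen's inequality, $\mathbb E\,h(v)\ge2/\big(N(PK_v+QK_v)\big)$, and the theorem follows. ∎

### A.3 The sufficient conditions

**Proof of Lemma 2.** The diagonal value $\omega$ of $W$ is at most $\delta$, and we may assume that $\omega>0$. We have $0\le W\le\omega$ and $0\preceq W^j\preceq\delta^{j-1}W$. Here $\psi=(1+\omega)/(1+W)$. For small $\delta$, the linear terms in the power series of $\psi$ and $\psi^2$ therefore dominate the higher ones. This gives (A1) and (A2) with $\kappa=1/(1+\omega)\ge1/2$, and (A3) is immediate. So Theorem 4 covers all $n$ above a constant $n_0$.

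For each of the finitely many $n\le n_0$, expand $F_Z$ in a Taylor series in the variables $W(x_i,x_j)$. Only monomials that involve both $x$ and $y$ contribute to $f^TF_Zf$. The only linear one is $W(x,y)$. Its coefficient $\gamma_n$ is positive, by the formulas of Lemma 3 with $a=b=1$.

A contributing monomial of degree $j$ has a factor $W(x,y)$, with $\|\cdot\|_W\le1$, or a factor $W(x,z)W(y,w)$, with $\|\cdot\|_W\le\delta$. Every further factor multiplies this norm by at most $\delta$. So the monomial has $\|\cdot\|_W\le\delta^{j-1}$. For small $\delta$ we get $f^TF_Zf\ge\frac12\gamma_nf^TWf\ge\frac12\gamma_nf^TKf$, and Lemma 1 gives (2). ∎

The factor $\sqrt d$ enters through the next lemma.

**Lemma 8.** *Let $\Lambda=2R\sqrt d$. On $B_R$, the kernel $\chi=\Lambda-\|x-y\|$ is nonnegative, $\chi\succeq0$, and $\chi^2\preceq3\Lambda\chi$.*

*Proof.* Nonnegativity is clear. Let $\omega$ be uniform on the unit sphere, and put $\gamma=1/\mathbb E|\omega_1|\in[\sqrt d,\sqrt{\pi d/2}]$. With $s_x=\operatorname{sgn}(\langle x,\omega\rangle-u)$, direct integration gives
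$$\gamma R-\|x-y\|=\frac\gamma2\,\mathbb E\int_{-R}^Rs_xs_y\,du,\qquad q(x):=\|x\|^2-dR^2=d\;\mathbb E\int_{-R}^Ru\,s_x\,du .$$
The first identity shows that $\chi\succeq0$. By the Cauchy–Schwarz inequality, the two together give
$$q\otimes q\preceq\frac{4d^2R^3}{3\gamma}\,\chi\preceq\frac{\Lambda^3}6\,\chi .$$
Finally,
$$\chi^2=2\Lambda\chi+q(x)+q(y)-\frac{\Lambda^2}2-2\langle x,y\rangle\preceq2\Lambda\chi+\frac2{\Lambda^2}\,q\otimes q\preceq3\Lambda\chi.\qquad∎$$

Up to an additive constant, each weight in Theorems 1 and 3 is a mixture of nonconstant Gaussian kernels. So its MMD vanishes only when $P=Q$, and it remains to prove (2).

**Proof of Theorem 1(1).** Let $V=\chi/\lambda$. Then $V^2\preceq\eta V$ with $\eta=3\Lambda/\lambda$, and $K\propto1+W$ with $W=e^V-1$. For $\eta\le1/2$ we have $V\preceq W\preceq2V$, and therefore $W^2\preceq4\eta W$. Lemma 2 applies once $\lambda\ge C\Lambda$. ∎

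**Proof of Theorem 3.** Put $r=\|x-y\|/\lambda$. In case (1), $\psi=1+r$, and Lemma 8 gives (A1) with $1/\kappa=1+\Lambda/\lambda$. In case (2), let $\kappa=\tau/(1+\tau)$. Then $\psi=(1+r)/(1+\kappa r)$, and (A1) holds because
$$\frac1\kappa-\psi=\frac{1-\kappa}{\kappa(1+\kappa r)}\succeq0 .$$
In both cases, (A2) follows by applying the third function in (4) to $r^2$. The second function in (4) gives $2K-K^2=1-(1-K)^2\succeq0$, and hence (A3).

In both cases the hypothesis says that $\kappa/(1-\kappa)\ge C\log^2n/n$. For $n$ above a constant $n_0$, this implies the hypothesis of Theorem 4.

For $n\le n_0$ we enlarge $C$ and use Lemma 2. In case (1), take $W=\sum_{j\ge1}V^j$ with $V=\chi/(\lambda+\Lambda)$, and argue as in the previous proof. In case (2), take $W=1/(\tau(1+r))$, which satisfies $W^2\preceq(2/\tau)W$. ∎

### A.4 Proof of Theorem 1(2)

By scaling, assume that $\lambda=1$, and put all background points at the origin. By Lemma 3, $NF_Z$ is a constant plus
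$$\Phi_N(\|x\|,\|y\|,\|x-y\|),$$
where $\Phi_N$ is $N\mu_{xy}$ for the random split and $(N+1)\mu_{xy}-Ng_N$ for the equal split.

Each $\Phi_N$ is real-analytic on $\mathbb R^3$. As $N\to\infty$, it converges uniformly on the complex unit polydisc to
$$\Phi_\infty(r_1,r_2,r_3)=k(e^{r_1}+e^{r_2})e^{-r_3},$$
with the extra term $-k(e^{-r_1}+e^{-r_2})$ for the equal split. Hence the Taylor coefficients of $\Phi_N$ at the origin are bounded by $C^{|\alpha|+1}$, uniformly in $N$.

We will construct a signed measure of mass zero, supported in a ball of radius $C/\sqrt d$, on which this kernel is negative. By Lemma 3, that proves the theorem.

**Step 1: a violation in infinite dimension.** Let $\Psi_N(s,t)=\Phi_N(s,t,\sqrt{s^2+t^2})$. Take $t=s^3$ and let $s\to\infty$. In the formulas of Lemma 3, $\mu_{xy}$ tends to zero at $(s,s)$ and at $(t,t)$, and to a positive limit at $(s,t)$. The term $g_N$ has the same limit at all three pairs. So eventually
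$$\Psi_N(s,s)+\Psi_N(t,t)-2\Psi_N(s,t)<0 .$$
The same holds for $N=\infty$. Thus no $\Psi_N$ is conditionally positive on $(0,\infty)$.

It follows that no $\Psi_N$ is conditionally positive on any interval $(0,\delta)$. Suppose that it were. The kernel is analytic near $\{\delta\}\times[0,\delta]$. We can therefore approximate evaluation at a point of $[\delta,\delta+\eta)$, for a small $\eta>0$, by Taylor polynomials centred at $\delta-\eta$. We then approximate their derivatives by difference quotients. These approximations are signed measures of mass one on $(0,\delta)$, and the quadratic form converges along them. So $\Psi_N$ is conditionally positive on $(0,\delta+\eta)$. The supremum of such $\delta$ is then infinite, a contradiction.

Fix a small $\delta$, to be chosen in Step 3. We claim that there is $\eta_0>0$ such that, for every $N$, some finitely many $s_i\in(0,\delta)$ and reals $f_i$ satisfy
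$$\sum_if_i=0,\qquad\sum_i|f_i|=1,\qquad\sum_{i,j}f_if_j\Psi_N(s_i,s_j)\le-\eta_0 .\tag{12}$$
Indeed, the choice for $N=\infty$ serves all large $N$, and only finitely many values of $N$ remain.

**Step 2: imitating a Gaussian inside a small ball.** Let $\zeta:\mathbb R\to[0,1]$ be smooth and even, equal to one on $[-1,1]$ and to zero outside $[-2,2]$. For $s\in(0,\delta)$ put $\sigma=s/\sqrt d$. For $i\ge0$, let $\phi_i(u)$ be the $\mathcal N(0,\sigma^2)$ density multiplied by $\zeta(u/(2^i\sigma))$.

Define $\nu_{s,i}$ on $\mathbb R^d$ by its Fourier transform, $\hat\nu_{s,i}(\xi)=\hat\phi_i(\|\xi\|)$. Since $\hat\phi_i$ is even and entire, the Paley–Wiener theorem shows that $\nu_{s,i}$ is a smooth signed density supported in the ball of radius $2^{i+1}\delta/\sqrt d$. For fixed $d$, it converges in the Schwartz space to $\mathcal N(0,\sigma^2I)$ as $i\to\infty$. With $\nu_{s,-1}=0$, the increments $\gamma_{s,i}=\nu_{s,i}-\nu_{s,i-1}$ satisfy
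$$\sup_\xi|\hat\gamma_{s,i}(\xi)|\le2e^{-4^i/8}.$$

For $\omega$ uniform on the unit sphere and $j\ge1$,
$$\|x\|^j=\frac{\mathbb E|\langle x,\omega\rangle|^j}{\mathbb E|\omega_1|^j},\qquad\frac1{\mathbb E|\omega_1|^j}\le\big(C\sqrt{1+d/j}\,\big)^j .$$
The inequality follows by writing $\omega$ as a normalized Gaussian vector. The periodic extension of $|u|^j$ from $[-r,r]$ is Lipschitz, so its Fourier coefficients have absolute sum at most $C(j+1)r^j$. Hence, on $B_r$, the function $\|x\|^j$ is the Fourier transform of a measure of total variation at most $(Cr\sqrt{1+d/j})^j$.

By the weighted arithmetic–geometric mean inequality, the same bound holds on $B_r\times B_r$ for
$$p_\alpha(x,y)=\|x\|^{\alpha_1}\|y\|^{\alpha_2}\|x-y\|^{\alpha_3},\qquad|\alpha|=j .$$
Therefore, for $s,t\in(0,\delta)$,
$$|\gamma_{s,i}^T\,p_\alpha\,\gamma_{t,i'}|\le4e^{-(4^i+4^{i'})/8}\Big(C\,2^{\max(i,i')}\,\delta\sqrt{1/d+1/j}\Big)^j .\tag{13}$$

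**Step 3: passing to the limit.** Let $I$ be an integer with $1\le2^I\le\sqrt d$. Summing (13) over $i,i'\le I$ gives
$$|\nu_{s,I}^T\,p_\alpha\,\nu_{t,I}|\le C(C\delta)^{|\alpha|}.\tag{14}$$
For $j\le d$ this uses $2^{ij}e^{-4^i/16}\le(C\sqrt j)^j$. For $j>d$ it uses $2^I\le\sqrt d$.

Now fix $\alpha$. By (13), the difference between $\nu_{s,I}^Tp_\alpha\nu_{t,I}$ and the corresponding Gaussian moment tends to zero as $I\to\infty$, uniformly in $d$, $s$ and $t$. As $d\to\infty$, the Gaussian moment tends to $s^{\alpha_1}t^{\alpha_2}(s^2+t^2)^{\alpha_3/2}$, uniformly in $s$ and $t$.

Choose $\delta$ so small that, uniformly in $N$, the Taylor series of $\Phi_N$ converges for $x,y\in B_{2\delta}$ and its coefficients are summable against the bound (14). By dominated convergence, there are $I$ and $d_0$ such that
$$|\nu_s^T\Phi_N\nu_t-\Psi_N(s,t)|\le\eta_0/2\qquad\text{for all }d\ge d_0,\ \text{all }N,\ \text{and all }s,t\in(0,\delta).$$
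Here $\nu_s$ is $\nu_{s,I}$ divided by its total mass, which tends to one as $I\to\infty$.

By (12), the measure $f=\sum_if_i\nu_{s_i}$ has mass zero and satisfies $N\,f^TF_Zf\le-\eta_0/2$. It is supported in the ball of radius $2^{I+1}\delta/\sqrt d$, and $I$, $\delta$ and $d_0$ depend only on $k$. ∎
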